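# ON THE EFFICIENCY OF THE CONSTRAINED KIEFER-WOLFOWITZ PROCESS WHEN THE CURVATURE IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In Johnson's constrained Kiefer-Wolfowitz process, each correction is a multiple of a difference of sample means, clipped at fixed bounds. We determine how accurate its last iterate can be when the number of steps, the gains, the spans, the sample sizes and the bounds are all chosen in advance.

The model is a quadratic response in one variable, with normal errors and a starting value within a known distance of the maximum. The curvature is known only up to a factor $\kappa$. Accuracy is measured by the limiting ratio of the mean square error to the Cramér-Rao bound for the unclipped differences.

Without clipping, the minimax ratio is $\frac14\ln\kappa+O(1)$. With clipping, it is at most $\pi/2$ for every $\kappa$. A design depending on neither the curvature nor the error variance attains $\pi/2$ in a logarithmic number of steps. Its limiting distribution remains valid for smooth unimodal responses and non-normal errors, under regularity conditions and with suitably shrinking spans.

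A matching lower bound shows that the minimax ratio with clipping tends to exactly $\pi/2$ as $\kappa\to\infty$. For $\kappa\ge2$, the order of the number of steps is also best possible.

## CHAPTER 1. INTRODUCTION AND REVIEW OF LITERATURE

### 1.1 Introduction

Suppose a response $Y(x)$ can be observed at any level $x$, and that its mean $M(x)$ is largest at $x=\theta$. Johnson [6] extended the procedure of Kiefer and Wolfowitz [7] for locating $\theta$ by allowing many observations on a step and by constraining, or clipping, the observed difference. He argued informally that constraining can help in the early steps. It has no effect on the limiting variance in his theorem.

We show that constraining can improve the limiting variance by an unbounded factor in the minimax sense, even for a quadratic response with normal errors. We also find the limit of the improvement.

Write $Z^T=\max(-T,\min(Z,T))$.

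**Definition (1.1):** A *schedule* is a nonrandom list $(a_k,c_k,r_k,T_k)$, $k=1,\dots,n$, where $a_k,c_k>0$, $r_k$ is a positive integer, and $0<T_k\le\infty$. It defines the process

$$X_{k+1}=X_k-a_kc_k^{-1}Z_k^{T_k}.$$

Here $Z_k$ is the mean of $r_k$ new observations at $X_k-c_k$ minus the mean of $r_k$ new observations at $X_k+c_k$, all independent given the past. The schedule is *unconstrained* if every $T_k=\infty$. The *effort* of step $k$ is $\nu_k=r_kc_k^2$, and the total effort is $\nu=\sum\nu_k$.

The estimate of $\theta$ is $X_{n+1}$. We assume throughout that $X_1$ is fixed and $|X_1-\theta|\le1$.

In the *normal quadratic model*, $Y(x)$ is normal with mean $M(\theta)-(B/2)(x-\theta)^2$ and variance $\sigma^2$, where $B,\sigma>0$. Put $\lambda=\sqrt2B/\sigma$. The standardized difference is then

$$z_k=\frac{\sqrt{r_k}\,Z_k}{\sqrt2\,\sigma}=\lambda\sqrt{\nu_k}\,(X_k-\theta)+\xi_k, \tag{1.1}$$

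with independent standard normal $\xi_k$. In this model the process is therefore also stochastic gradient descent on a scalar quadratic, with clipped minibatch gradients.

The differences carry Fisher information $\lambda^2\nu$ about $\theta$. We measure a schedule by the ratio

$$R=\lambda^2\nu\sup_{|X_1-\theta|\le1}E(X_{n+1}-\theta)^2 .$$

For fixed $\sigma$ and $B_0>0$, define

$$L^T(\kappa)=\lim_{\nu_0\to\infty}\ \inf_{\text{schedules with }\nu\ge\nu_0}\ \sup_{B_0\le B\le\kappa B_0}R .$$

Let $L(\kappa)$ be the same quantity for unconstrained schedules. Both limits exist by monotonicity.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_p$ for the $L^p$ norm.

### 1.2 Summary of Literature

Johnson's Corollary (3.1) treats sequences that are powers of $k$, so the number of steps is a power of the number of observations. If $a_k=A/k$ and $\nu_k$ is proportional to $k^{\beta-1}$, his limiting variance is $u^2/(2u-1)$ times the Cramér-Rao bound, where $u=2AB/\beta>1/2$. The best $A$ gives the worst-case ratio $(\kappa+1)^2/(4\kappa)$.

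For the Robbins-Monro problem, ratio one can be reached by estimating the slope (Venter [15]) or by averaging the iterates (Ruppert [12], Polyak and Juditsky [11]). These methods keep a second statistic besides the current iterate. Our question is what the schedule alone can accomplish.

The closest results on that question concern unclipped gradient descent on quadratics. Ge, Kakade, Kidambi and Netrapalli [4] showed that power sequences lose a factor of order $\kappa$. They also showed that a schedule of prescribed length can reduce the loss to $O(\ln\kappa)$. Pan, Ye and Zhang [10] adapted the schedule to the spectrum, again with $O(\ln\kappa)$ in the worst case. The lower bounds in these papers concern particular families of schedules, or schedules required to work at every stopping point.

Clipping has been studied as a protection against non-normal errors, for example by Martin and Masreliez [9]. When the slope is known and the errors are normal, the best transformation of the observations is linear (Anbar [1]). Corrections using only a sign go back at least to Fabian [3], and Springer [13] used them with geometric step lengths.

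Kipnis and Duchi [8] proved that $\pi/2$ is the optimal ratio for adaptively estimating a normal mean from one bit per observation. They attained it by averaging a sign recursion, and also by a two-stage estimator. Their lower bound does not apply here, because a clipped observation can carry all the information in the original one.

Our lower bound uses the representation of a score as a conditional expectation, familiar from Stam [14] and Blachman [2]. It also uses a prior on $\theta$, as in the van Trees inequality [5].

### 1.3 Summary of Results

For the normal quadratic model we prove

$$L^T(\kappa)\le\frac\pi2,\qquad \lim_{\kappa\to\infty}L^T(\kappa)=\frac\pi2,\qquad L(\kappa)=\frac14\ln\kappa+O(1).$$

Chapter 2 constructs schedules for which $R\to\pi/2$ for all $B$ and $\sigma$, and extends their limiting distribution beyond this model. Chapter 3 shows that no schedule of large effort does appreciably better, except on a set of curvatures of bounded logarithmic measure. It also bounds the number of steps from below. Chapter 4 treats unconstrained schedules.

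The lower bounds place no condition on the size or monotonicity of any of the sequences.

## CHAPTER 2. A SCHEDULE THAT ADAPTS TO THE CURVATURE

### 2.1 Definition of the Schedule

For a recursion driven by signs, the best step length is proportional to the unknown number $1/\lambda$. We obtain such a length from the identity

$$\int_0^\infty\Phi(-\lambda x)\,dx=\frac1{\lambda\sqrt{2\pi}}. \tag{2.1}$$

The process jumps a known distance away from $\theta$, takes many tiny steps with increasing sample sizes, and jumps back. By (2.1), the number of tiny steps taken in the wrong direction is nearly proportional to $1/\lambda$. These mistakes make up the net correction.

Fix a largest span $c>0$ and a large total effort $\nu$. A *sign step* of length $b$ and effort $\nu_k$ is the step with

$$r_k=\lceil\nu_k/c^2\rceil,\qquad c_k=\sqrt{\nu_k/r_k},\qquad T_k=\nu^{-3}r_k^{-1/2},\qquad a_k=bc_k/T_k .$$

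It moves the process by at most $b$, and by exactly $-b\operatorname{sgn}Z_k$ unless $|Z_k|<T_k$.

**Definition (2.1):** Put $\ell=\lceil(\ln\nu)^{1/5}\rceil$, $H=\nu^{-1/4}$ and $b_j=(2/3)^j$. Let $J$ be the least integer with $b_J\le(\ell/\nu)^{1/2}$.

The first stage consists of $J$ sign steps. Step $j$ has length $b_j$ and effort $(J+1-j)^2b_j^{-2}+\sqrt\nu$.

The second stage consists of cycles numbered $j=\ell^2+1,\dots,\ell^3$. Cycle $j$ contains, in order:

i. one sign step of length $H$ and effort $\nu_*$;

ii. $\ell^2$ sign steps of length $d_j=\pi/(2j\ell\sqrt{\nu_*})$, the $i$'th of which has effort $i^2/(\ell H)^2$;

iii. one sign step of length $H-\ell^2d_j$ and effort $\nu^{3/4}$.

The number $\nu_*$ is chosen to make the total effort equal to $\nu$.

The first stage and the steps of types (ii) and (iii) together use effort $O(\nu/\ell)$. Hence

$$\nu_*=\nu\ell^{-3}\big(1+O(1/\ell)\big),\qquad \Delta:=\sum_j2\ell^2d_j=O(\ell^3\nu^{-1/2}). \tag{2.2}$$

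For large $\nu$ all lengths are positive and all efforts are at least $\nu^{1/3}$. The lengths sum to at most $2+o(1)$, so the process stays within distance 4 of $\theta$. The number of steps is $J+O(\ell^5)=O(\ln\nu)$.

### 2.2 Asymptotic Properties

**Theorem (2.1):** In the normal quadratic model, use the schedule of Definition (2.1) and let $\nu\to\infty$. Then $\lambda\sqrt\nu(X_{n+1}-\theta)$ is asymptotically normal $(0,\pi/2)$. Moreover $R\to\pi/2$, uniformly for $B$ and $\sigma$ in compact subsets of $(0,\infty)$.

**Proof:** By (1.1), the law of the process does not depend on $c$. All estimates below are uniform in $\theta$ and on the stated compact sets.

The probability that some $|Z_k|<T_k$ is $O(n\nu^{-3})$, and the process is bounded. We may therefore replace every step by an exact move $-b\operatorname{sgn}z_k$.

*The first stage.* Suppose the distance from $\theta$ before step $j$ is at most $3b_j$, as it is for $j=1$. After the step it is at most $2b_j=3b_{j+1}$, unless it exceeded $b_j$ and the step went away from $\theta$. By (1.1), such a failure has conditional probability at most $\Phi(-\lambda(J+1-j))$.

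If the first failure is at step $j$, the stage ends within $3b_j+\sum_{i\ge j}b_i=6b_j$ of $\theta$. Thus the error $U$ at the end of the stage satisfies, for each fixed $p\ge1$,

$$E|U|^p\le b_J^p\Big(2^p+\sum_{i\ge1}6^p(3/2)^{p(i-1)}\Phi(-\lambda i)\Big)=O\big((\ell/\nu)^{p/2}\big). \tag{2.3}$$

*Reduction of the second stage.* Let $S_j$ be the sign observed on step (i) of cycle $j$, and now write $\xi_j$ for the noise on that step. Call a later step of the cycle *wrong* if its observed sign is also $S_j$. If step (iii) is not wrong and $W$ steps of type (ii) are wrong, the net displacement in the cycle is

$$-S_jH+S_jd_j(\ell^2-2W)+S_j(H-\ell^2d_j)=-2d_jWS_j. \tag{2.4}$$

Let $\zeta_{ji}$ be $S_j$ times the noise on the $i$'th step of type (ii). The variables $\xi_j$ and $\zeta_{ji}$ are independent standard normals, independent of $U$. Define

$$W_j=\#\{i\le\ell^2:\zeta_{ji}>\lambda i/\ell\},\qquad G_j=\pi\lambda W_j/\ell,$$

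$$V_{\ell^2}=\lambda\sqrt{\nu_*}\,U,\qquad V_j=V_{j-1}-j^{-1}G_j\operatorname{sgn}(V_{j-1}+\xi_j). \tag{2.5}$$

We claim that

$$E\Big(X_{n+1}-\theta-\frac{V_{\ell^3}}{\lambda\sqrt{\nu_*}}\Big)^2=o(1/\nu). \tag{2.6}$$

By (2.3) with $p=30$, we have $|U|\le\nu^{-2/5}$ except with probability $O(\nu^{-2})$. Assume this bound. Until a step of type (iii) goes wrong, (2.2) and (2.4) show that each step of type (ii) or (iii) starts within $2\nu^{-2/5}$ of $\theta-S_jH$. Each such step of type (iii) is therefore wrong with probability at most $\Phi(-\lambda\nu^{1/8}/2)$.

These exceptional events contribute $O(\nu^{-2})$ to (2.6), since both quantities being compared are bounded. Outside them, both quantities lie within $\Delta$ of $U$. By (1.1) and (2.4) they are equal, unless

$$|\zeta_{ji}-\lambda i/\ell|\le2\lambda\ell\nu^{-2/5}/H$$

for some $i$ and $j$. This has probability $O(\ell^6\nu^{-3/20})$, and (2.6) follows from (2.2).

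*Analysis of (2.5).* Put $\gamma=\sqrt{\pi/2}$. The variable $W_j$ is a sum of independent indicators. Comparison of its mean with the integral (2.1) gives $EW_j=\ell/(\lambda\sqrt{2\pi})+O(1)$. Hence

$$EG_j=\gamma+O(1/\ell),\qquad \operatorname{Var}G_j=O(1/\ell),\qquad EG_j^4=O(1).$$

Also, $G_j$ is nonnegative and independent of $(V_{j-1},\xi_j)$. Since $E\operatorname{sgn}(v+\xi_j)=2\Phi(v)-1$ has the sign of $v$, expansion of (2.5) yields

$$EV_j^2\le EV_{j-1}^2+O(j^{-2}),\qquad EV_j^4\le EV_{j-1}^4+O(j^{-2}EV_{j-1}^2+j^{-4}).$$

Together with (2.2) and (2.3), these give $\|V_j\|_4=O(1/\ell)$ for $\ell^2\le j\le\ell^3$.

Now write

$$jV_j=(j-1)V_{j-1}-\gamma\operatorname{sgn}\xi_j+D_j,$$

where $D_j=V_{j-1}-G_j\operatorname{sgn}(V_{j-1}+\xi_j)+\gamma\operatorname{sgn}\xi_j$.

Because $\gamma(2\Phi(v)-1)=v+O(v^2)$, the mean of $D_j$ given the earlier steps is $O(|V_{j-1}|/\ell+V_{j-1}^2)$. Its $L^2$ norm is $O(\ell^{-2})$. The two signs in $D_j$ differ with probability at most $E|V_{j-1}|$, so $ED_j^2=O(1/\ell)$.

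Separating the conditional means from the martingale differences gives $\|\sum D_j\|_2=O(\ell)$. Also $\|\ell^2V_{\ell^2}\|_2=O(\ell)$. Therefore

$$\Big\|\ell^{3/2}V_{\ell^3}+\gamma\ell^{-3/2}\sum_{j=\ell^2+1}^{\ell^3}\operatorname{sgn}\xi_j\Big\|_2=O(\ell^{-1/2}).$$

The summands are independent symmetric signs. Both conclusions now follow from (2.2), (2.6) and the central limit theorem. ∎

Every step uses a large sample, so normality of the individual observations is not needed for the limiting distribution.

**Corollary (2.1):** Suppose that, on the interval $|x-\theta|\le5$,

a. $M$ has three continuous derivatives, $(x-\theta)M'(x)<0$ for $x\ne\theta$, and $M''(\theta)=-B<0$;

b. $\operatorname{Var}Y(x)$ is Lipschitz and equals $\sigma^2>0$ at $\theta$;

c. $E|Y(x)-M(x)|^3$ is bounded.

Let $1/6<\omega<1/2$, and use Definition (2.1) with $c=N^{-\omega}$ and $\nu=Nc^2/2$. The schedule takes $N+O(\ln N)$ observations in $O(\ln N)$ steps. As $N\to\infty$, $N^{1/2-\omega}(X_{n+1}-\theta)$ is asymptotically normal $(0,\pi\sigma^2/(2B^2))$.

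**Proof:** The counts follow from $r_k=\lceil\nu_k/c^2\rceil$. We compare a step from $x$, where $|x-\theta|\le4$, with the same step in the normal quadratic model having parameters $\theta,B,\sigma$.

The variable $\sqrt{r_k}Z_k$ has bounded variance and is clipped at $\pm\nu^{-3}$. Its mean is

$$-2\sqrt{\nu_k}\,M'(x)+O(\sqrt\nu c^2),\qquad\text{where }\sqrt\nu c^2=O(N^{1/2-3\omega}).$$

Case I: $|x-\theta|\ge\nu^{-1/8}$. Since $\nu_k\ge\nu^{1/3}$, the mean has the sign of $x-\theta$ and size at least a constant times $\nu^{1/24}$. By Chebyshev's inequality, a full step toward $\theta$ has probability $1-O(\nu^{-1/12})$ in both models.

Case II: $|x-\theta|<\nu^{-1/8}$. The ratio of the mean to the standard deviation is

$$\lambda\sqrt{\nu_k}(x-\theta)\big(1+O(\nu^{-1/8}+c)\big)+O(N^{1/2-3\omega}).$$

Apply the Berry-Esseen theorem, noting that $r_k\ge\nu^{1/3}$ and that $\Phi(u(1+\epsilon))-\Phi(u)=O(\epsilon)$ uniformly in $u$ for small $\epsilon$. The probability of each full step differs between the models by $O(N^{-\delta})$, for some $\delta>0$.

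Coupling step by step shows that the laws of the two paths differ in total variation by $o(1)$. Theorem (2.1) completes the proof. ∎

## CHAPTER 3. LOWER BOUNDS FOR THE CONSTRAINED PROCESS

This chapter concerns the normal quadratic model with $\sigma$ fixed.

The information in the clipped observations gives no useful bound, so we follow the information retained by the iterate itself. For most curvatures, a given gain is either much too small or much too large. A small gain adds little information. A large gain erases earlier information whenever the observation falls between the bounds. Such a step is useful mainly when it acts as a sign step.

### 3.1 The Score of the Process

Say that $U$ has *score* $\rho$ if $\rho$ is a function of $U$, $E\rho^4<\infty$, and

$$Ef'(U)=E[\rho f(U)] \tag{3.1}$$

for every bounded $f$ with a bounded continuous derivative. For a smooth density $p$, the score is $-p'(U)/p(U)$.

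Give $X_1-\theta$ the density proportional to $(1-u^2)^4$ on $[-1,1]$, and put $U_k=\lambda\sqrt\nu(X_k-\theta)$. Then $U_1$ has a score $\rho_1$ with $\|\rho_1\|_4^2=C_0/(\lambda^2\nu)$, where $C_0$ is an absolute constant. By (1.1),

$$U_{k+1}=U_k-y_kt_kz_k^{\tau_k},\qquad z_k=t_kU_k+\xi_k,$$

where

$$t_k=\sqrt{\nu_k/\nu},\qquad y_k=2Ba_k/t_k^2,\qquad \tau_k=T_k\sqrt{r_k}/(\sqrt2\sigma). \tag{3.2}$$

Note that $\sum t_k^2=1$, that $t_k$ does not depend on $B$, and that $y_k$ is proportional to $B$.

The lemmas treat a single step. Thus $U$ has score $\rho$, $\xi$ is an independent standard normal, $0<t\le1$, $z=tU+\xi$, and $U'=U-ytz^\tau$. Let $I$ be the indicator of $|z|<\tau$, and let $s=E(\xi\mid U,z^\tau)$.

**Lemma (3.1):** For every bounded Lipschitz function $w$, the variable $U'$ has score $\rho'=E(W\mid U')$, where

$$W=\big(1+yt\,w(z)I\big)(\rho-t\xi)+\xi w(z)-w'(z).$$

**Proof:** Put $v(z)=1+ytw(z)I$. Applying (3.1) to the function

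$$u\mapsto\int v(z)f(u-ytz^\tau)\phi(z-tu)\,dz$$

gives $E[vf'(U')]=E[v(\rho-t\xi)f(U')]$. Normal integration by parts in $\xi$, applied to $w(z)f(U')$, gives $-E[ytwIf'(U')]=E[(\xi w-w')f(U')]$. Add the two identities. ∎

Since (3.1) determines the score, $\rho'$ is the same for every choice of $w$.

**Lemma (3.2):** Let $\psi(x)=\phi(x)^2/\Phi(x)+2x\phi(x)$. If $x_1+x_2\le0$, then $\psi(x_1)+\psi(x_2)\le2/\pi$.

**Proof:** We use three facts.

First, $\psi=\phi\cdot(\phi/\Phi+2x)$. The second factor increases, since the derivative of $\phi/\Phi+x$ is $\operatorname{Var}(\xi\mid\xi<x)$. Hence $\max(\psi,0)$ is nondecreasing on $(-\infty,0]$, and its value at 0 is $1/\pi$.

Second, for $x\ge0$ the inequalities $\Phi\ge1/2$ and $2x\phi\le1/4+4x^2\phi^2$ give

$$\psi(x)\le\frac14+\frac{(1+2x^2)e^{-x^2}}\pi\le\frac14+\frac{2e^{-1/2}}\pi<\frac2\pi.$$

The last two numbers are $0.6361\ldots$ and $0.6366\ldots$.

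Third, comparing the bivariate normal probability of a square with that of its circumscribed disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$. Thus

$$\psi(x)+\psi(-x)=\frac{\phi(x)^2}{\Phi(x)(1-\Phi(x))}\le\frac2\pi.$$

Assume $x_2\le x_1$. If $x_1\le0$, use the first fact. If $x_1>0$ and $\psi(x_2)\le0$, use the second. In the remaining case $0<\psi(x_2)\le\psi(-x_1)$ by the first fact, and the third applies. ∎

**Lemma (3.3):** We have

a. $E[(1-I)(\rho-ts)^2]\le E\rho^2+2t^2/\pi$;

b. $E(s^2\mid U)\le2/\pi+2E(I\mid U)$.

**Proof:** Both statements are trivial if $\tau=\infty$. Otherwise put $x_1=tU-\tau$ and $x_2=-tU-\tau$, so that $x_1+x_2<0$.

Given $U$, the event $z\ge\tau$ has probability $\Phi(x_1)$, and on it $s=\phi(x_1)/\Phi(x_1)$. The event $z\le-\tau$ has probability $\Phi(x_2)$, and on it $s=-\phi(x_2)/\Phi(x_2)$. By (3.1),

$$E[(1-I)\rho s]=E[\rho(\phi(x_1)-\phi(x_2))]=-tE[x_1\phi(x_1)+x_2\phi(x_2)].$$

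The left side of (a) is therefore at most $E\rho^2+t^2E[\psi(x_1)+\psi(x_2)]$.

When $I=1$ we have $s=\xi$, and integration gives

$$E(\xi^2I\mid U)=E(I\mid U)+x_1\phi(x_1)+x_2\phi(x_2).$$

Consequently

$$E(s^2\mid U)=\psi(x_1)+\psi(x_2)+2E(I\mid U)-E(\xi^2I\mid U).$$

Lemma (3.2) gives both conclusions. ∎

### 3.2 The Information Gained on One Step

A large gain does little harm where there is little information to erase. We therefore modify $E\rho^2$ to discount small scores.

For $0<\eta<1$, define $h$ by $h(0)=h'(0)=0$ and $h''(x)=2\min(1,|x|/\eta)$. This function is even and convex, $h''$ is Lipschitz, and

$$x^2-\eta|x|\le h(x)\le x^2,\qquad |h'(x)|\le2|x|,\qquad xh'(x)\ge\eta^2/8\ \text{ for }|x|\ge\eta/2. \tag{3.3}$$

**Lemma (3.4):** Let $0<\varepsilon<1$. There are $t_0\in(0,\sqrt\eta)$ and $y_0>1$, depending only on $\varepsilon$ and $\eta$, with the following property. If $\|\rho-t\xi\|_4\le2$, then $Eh(\rho')-Eh(\rho)\le t^2$. Moreover,

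$$Eh(\rho')-Eh(\rho)\le(2/\pi+3\varepsilon)t^2 \tag{3.4}$$

in each of these cases:

I. $y\le1/20$;

II. $y\ge y_0$ and $t^2\ge\eta/\varepsilon$;

III. $y\ge y_0$ and $t\le t_0$.

**Proof:** By Jensen's inequality, $\|\rho\|_4\le2$, $\|\rho-ts\|_4\le2$, and $Eh(\rho')\le Eh(W)$ for every $W$ of Lemma (3.1). The choice $w=0$, together with $h''\le2$, gives the first assertion.

Case I: Take $w\equiv t$. Then $W-\rho=yt^2I(\rho-t\xi)$ has $L^2$ norm at most $2yt^2$. By (3.3) and $h''\le2$, the increase is at most $8yt^2+4y^2t^4<2t^2/\pi$.

For the other two cases, let $\delta,\mu>0$ and put

$$\chi(z)=\min\big(1,(\tau-|z|)_+/\delta\big),\qquad Q=\xi\chi(z)-\chi'(z).$$

If $\tau=\infty$, this means $\chi\equiv1$. We have

$$E(Q\mid U)=0,\qquad \|Q\|_4\le2+1/\delta,\qquad P(\chi\ne I\mid U)\le2\delta\phi(0)\le\delta .$$

Take $w=-\mu\chi/(yt)$. The variables $U'$, $\chi$ and $Q$ are almost surely functions of $(U,z^\tau)$. Conditioning $W$ first on this pair gives $\rho'=E(\overline W\mid U')$, where

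$$\overline W=(1-\mu\chi)(\rho-ts)-\frac{\mu}{yt}Q .$$

Case II: Take $\mu=1$. Since $t\ge\sqrt\eta$, Hölder's inequality gives

$$\|\overline W-(1-I)(\rho-ts)\|_2\le2\delta^{1/4}+\frac{2+1/\delta}{y\sqrt\eta}.$$

Choose $\delta$ small and then $y_0$ large, so that the right side is at most $\eta/5$. Then $E\overline W^2\le E[(1-I)(\rho-ts)^2]+\eta$. Lemma (3.3a) and (3.3) yield

$$Eh(\rho')\le E\overline W^2\le E\rho^2+2t^2/\pi+\eta\le Eh(\rho)+2t^2/\pi+3\eta .$$

This implies (3.4), because $\eta\le\varepsilon t^2$.

Case III: Take $\delta=\varepsilon$ and $\mu=Kt^2$, where $K=16/\eta^2$. Put $q=E(\chi\mid U)$ and $D=\overline W-\rho$. With constants depending only on $\varepsilon$ and $\eta$,

$$E(D\mid U)=-Kt^2q\rho+O(t^3),\qquad \|D+ts\|_4=O(t^2+t/y).$$

In particular $\|D\|_4=O(t)$. Taylor's formula to second order, whose remainder is at most $|D|^3/(3\eta)$, gives

$$Eh(\overline W)-Eh(\rho)\le t^2E\Big[\tfrac12h''(\rho)E(s^2\mid U)-Kq\rho h'(\rho)\Big]+O(t^3+t^2/y).$$

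If $|\rho|\le\eta/2$, the expression in brackets is at most $1/2$, since $E(s^2\mid U)\le1$ and $\rho h'(\rho)\ge0$.

If $|\rho|>\eta/2$, then $Kq\rho h'(\rho)\ge2q$ by (3.3). Lemma (3.3b) gives $E(s^2\mid U)\le2/\pi+2q+2\varepsilon$. The expression in brackets is then at most $2/\pi+2\varepsilon$.

Choose $t_0$ small and enlarge $y_0$ so that the error term is at most $\varepsilon t^2$. This proves (3.4). ∎

### 3.3 The Limiting Efficiency

The *logarithmic measure* of a set of curvatures is the integral of $dB/B$ over it.

**Theorem (3.1):** For every $0<\varepsilon<1$ there is a number $\Gamma$, depending only on $\varepsilon$, with the following property. In the normal quadratic model with $\sigma$ fixed, every schedule has a set $\mathcal E$ of logarithmic measure at most $\Gamma$ such that

$$R\ge(2/\pi+8\varepsilon)^{-1}\qquad\text{whenever }B\notin\mathcal E\text{ and }\lambda^2\nu\ge\Gamma .$$

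**Proof:** We first choose $\eta$. Let $\eta_1=\varepsilon$ and $\eta_{i+1}=\varepsilon\,t_0(\eta_i)^2$, with $t_0$ from Lemma (3.4). The intervals

$$\big(t_0(\eta_i)^2,\ \eta_i/\varepsilon\big),\qquad i=1,\dots,\lceil1/\varepsilon\rceil,$$

are disjoint. For at least one $i$, the numbers $t_k^2$ lying in the $i$'th interval have sum at most $\varepsilon$. Fix such an $i$ and take $\eta=\eta_i\le\varepsilon$. This choice does not depend on $B$. Let $y_*$ be the largest of the $\lceil1/\varepsilon\rceil$ constants $y_0$, which depends only on $\varepsilon$.

By (3.2), for each $k$ the set of $B$ with $1/20<y_k<y_*$ has logarithmic measure $\ln(20y_*)$. Define

$$\mathcal E=\Big\{B:\ \sum_{k:\,1/20<y_k<y_*}t_k^2>\varepsilon\Big\}.$$

By Markov's inequality its logarithmic measure is at most $\ln(20y_*)/\varepsilon$. Take $\Gamma=\max(\ln(20y_*),C_0)/\varepsilon$.

Suppose $B\notin\mathcal E$ and $\lambda^2\nu\ge\Gamma$, so that $\|\rho_1\|_4^2\le\varepsilon$. Lemma (3.1) with $w=0$ shows that every $U_k$ has a score $\rho_k$. Expanding the fourth power gives

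$$\|\rho_{k+1}\|_4^2\le\|\rho_k-t_k\xi_k\|_4^2\le\|\rho_k\|_4^2+3t_k^2 .$$

Since $\sum t_k^2=1$, the hypothesis of Lemma (3.4) holds on every step.

The steps to which (3.4) does not apply have $\sum t_k^2\le2\varepsilon$. On those we use the bound $t_k^2$. Summing over all steps and using (3.3),

$$E\rho_{n+1}^2\le Eh(\rho_{n+1})+2\eta\le\varepsilon+(2/\pi+3\varepsilon)+2\varepsilon+2\varepsilon=2/\pi+8\varepsilon .$$

By (3.1) and the Cauchy-Schwarz inequality,

$$\big(Ef'(U_{n+1})\big)^2\le(2/\pi+8\varepsilon)\,Ef(U_{n+1})^2 .$$

Take $f(u)=m\tanh(u/m)$ and let $m\to\infty$. Since $R\ge EU_{n+1}^2$, the theorem follows. ∎

**Corollary (3.1):** $L^T(\kappa)\le\pi/2$ for every $\kappa\ge1$, and $L^T(\kappa)\to\pi/2$ as $\kappa\to\infty$.

**Proof:** The upper bound is Theorem (2.1). If $\ln\kappa>\Gamma$, the set $\mathcal E$ cannot cover $[B_0,\kappa B_0]$, so $L^T(\kappa)\ge(2/\pi+8\varepsilon)^{-1}$. ∎

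Some exceptional set is unavoidable, since a schedule tuned to one curvature is nearly fully efficient at nearby curvatures.

### 3.4 The Number of Steps

Johnson's purpose in enlarging the samples was to reduce the number of steps. The next theorem limits this reduction.

**Theorem (3.2):** In the normal quadratic model, for every schedule with $n$ steps there is a $B\in[B_0,2B_0]$ such that

$$\sup_{|X_1-\theta|\le1}E(X_{n+1}-\theta)^2\ge e^{-22n}.$$

**Proof:** For every $g>0$,

$$\int_1^2\ln\min(1,|1-gx|)\,dx\ge-8 .$$

Indeed, the integral is at least $-\ln2$ if $g\le1/4$, and at least $-2/g$ in all cases. Hence some $B\in[B_0,2B_0]$ satisfies $\prod_k\min(1,|1-2a_kB|)\ge e^{-8n}$.

For this $B$, let $\delta^2$ be the supremum in the theorem, and let $X_1-\theta$ be uniform on $[-1,1]$. Fix the noises $\xi_k$. Each step is clipped above, clipped below, or unclipped, so there are at most $3^n$ patterns. On each pattern, $X_{n+1}-\theta$ is an affine function of $\theta$. The absolute value of its slope is the product of $|1-2a_kB|$ over the unclipped steps, which is at least $e^{-8n}$. With Chebyshev's inequality this gives

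$$3/4\le P(|X_{n+1}-\theta|\le2\delta)\le2\delta\,3^ne^{8n}.$$

Thus $\delta\ge e^{-11n}$. ∎

Consequently, keeping $R$ bounded on $[B_0,2B_0]$ requires $n\ge(\ln\nu)/22-O(1)$. The schedule of Chapter 2 has the smallest possible order of steps.

## CHAPTER 4. COMPARISON WITH THE UNCONSTRAINED PROCESS

### 4.1 The Mean Square Error

Consider an unconstrained schedule in the normal quadratic model. Put $x=B/B_0$, $g_k=2a_kB_0$ and $Q_k(x)=\prod_{j>k}(1-g_jx)$. The recursion is linear. Solving it, as in Section 3.4 of [6], gives

$$R=\lambda^2\nu\,Q_0(x)^2+\sum_{k=1}^n\frac\nu{\nu_k}g_k^2x^2Q_k(x)^2. \tag{4.1}$$

The following lemma lets us handle gains of any size.

**Lemma (4.1):** Let $G$ be a bounded nonnegative function on $[0,\infty)$ with bounded support and positive integral. Suppose $G(x+x')\le G(x)G(x')$ for all $x,x'\ge0$. Then, for $g\ge0$,

$$\int G(x)(1-gx)_+^2\,dx\ \ge\ \exp\Big\{-2g\Big(\int xG(x)\,dx\Big)^{1/2}\Big\}\int G(x)\,dx .$$

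**Proof:** The hypothesis gives $\int xG=\iint G(x+x')\,dx\,dx'\le(\int G)^2$. The same inequality holds for $G(x)(1-gx)_+^2$, which is also submultiplicative.

Denote the left side of the assertion by $F(g)$. By the Cauchy-Schwarz inequality,

$$-F'(g)=2\int xG(x)(1-gx)_+\,dx\le2\Big(\int xG\Big)^{1/2}\Big(\int xG(x)(1-gx)_+^2\,dx\Big)^{1/2}\le2\Big(\int xG\Big)^{1/2}F(g).$$

Integrate this differential inequality. ∎

### 4.2 The Minimax Ratio

**Theorem (4.1):** For every $\kappa>1$, $L(\kappa)\ge(\ln\kappa-1)/4$. As $\kappa\to\infty$, $L(\kappa)\le\frac14\ln\kappa+O(1)$.

**Proof:** *Lower bound.* We may assume $\ln\kappa>1$. Consider schedules with $\nu\to\infty$ for which $R^*=\sup_{1\le x\le\kappa}R$ stays bounded.

Let $G_k(x)=\prod_{j>k}(1-g_jx)_+^2$ on $[0,\kappa]$, and let $G_k=0$ beyond $\kappa$. Then $G_k\le\min(1,Q_k^2)$, and $G_k$ satisfies the hypothesis of Lemma (4.1). The numbers $m_k=\int G_k$ increase to $m_n=\kappa$. The first term of (4.1) shows that $m_0\le1+o(1)$.

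Integrate (4.1) against $dx/x$ over $[1,\kappa]$. Since $\sum\nu_k=\nu$, the Cauchy-Schwarz inequality gives

$$(R^*\ln\kappa)^{1/2}\ge\sum_kg_k\Big(\int_1^\kappa xG_k\Big)^{1/2}.$$

As $0\le G_k\le1$, we have $\int_0^1xG_k\le1/2$ and $\int_0^\infty xG_k\ge m_k^2/2$. Hence

$$\int_1^\kappa xG_k\ge(1-m_k^{-2})_+\int_0^\infty xG_k .$$

Using Lemma (4.1), and $\sqrt u\ge u$ on $[0,1]$, we obtain

$$(R^*\ln\kappa)^{1/2}\ge\frac12\sum_k(1-m_k^{-2})_+\ln\frac{m_k}{m_{k-1}}\ge\frac12\int_{m_0}^\kappa(1-m^{-2})_+\frac{dm}m\ge\frac12\Big(\ln\kappa-\frac12\Big)-o(1).$$

Squaring proves the lower bound.

*Upper bound.* For $s\ge0$ define

$$w(s)=s+\Big(\frac1\kappa-\frac85\sqrt{s/\kappa}\Big)+\Big(s^3-\frac32s^2\Big).$$

For $1\le x\le\kappa$,

$$\int_0^\infty w(s)x^2e^{-2xs}\,ds=\frac14+\Big(\frac x{2\kappa}-\frac{\sqrt{2\pi}}5\sqrt{x/\kappa}\Big)+\frac38\Big(\frac1{x^2}-\frac1x\Big)\le\frac14. \tag{4.2}$$

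With $u=(\kappa s)^{-1/2}$ we have

$$w(s)/s=1+\big(u^2-\tfrac85u\big)+\big(s^2-\tfrac32s\big),\qquad \min(u,s)\le\kappa^{-1/3}.$$

For large $\kappa$ it follows that $w(s)/s\ge(1+u^2+s^2)/10$. On $[1/\kappa,1]$ we also have $s/w(s)=1+O(u+s)$. Splitting the integral at $1/\kappa$ and 1 gives

$$\int_0^\infty\frac{ds}{w(s)}=\ln\kappa+O(1). \tag{4.3}$$

Take $n=\lceil\sqrt\nu\ln\nu\rceil$ and $g_k=\nu^{-1/2}$. Put $s_k=(n+1-k)\nu^{-1/2}$, and take $\nu_k$ proportional to $1/w(s_k)$. These efforts can be realized by choosing $r_k$ and $c_k$ as in Section 2.1.

For large $\nu$ we have $Q_k(x)^2\le\exp\{-2x(n-k)\nu^{-1/2}\}$ on $[1,\kappa]$. The first term of (4.1) therefore tends to zero. The second is at most $1+o(1)$ times the product of Riemann sums for the integrals (4.2) and (4.3). These sums converge uniformly in $x\in[1,\kappa]$, which proves the upper bound. ∎

## CHAPTER 5. SUMMARY AND SUGGESTIONS FOR FURTHER RESEARCH

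### 5.1 Summary

In the normal quadratic model, with curvature known up to a large factor $\kappa$, Johnson's power sequences have a worst-case variance of about $\kappa/4$ times the Cramér-Rao bound. The best unconstrained schedules reduce the factor to about $(\ln\kappa)/4$. The best constrained schedules reduce it to $\pi/2-o(1)$.

Thus, as $\kappa\to\infty$, nothing is lost among these schedules by using only the signs of the mean differences. An unbounded factor is lost by leaving the differences unclipped.

### 5.2 Suggestions for Further Research

The schedule of Chapter 2 establishes what is attainable, but its proven convergence is very slow, and we do not propose it for samples of ordinary size. A version with good small sample behavior would be useful.

The construction also needs the total effort in advance. We do not know what ratio is attainable when the experiment may be stopped after any step. The value of $L^T(\kappa)$ for a given $\kappa>1$, and the corresponding problem in several variables with an unknown Hessian, are left open.

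## LIST OF REFERENCES

1. Anbar, D. 1973. On optimal estimation methods using stochastic approximation procedures. Ann. Statist. 1:1175-1184.

2. Blachman, N. M. 1965. The convolution inequality for entropy powers. IEEE Trans. Inform. Theory 11:267-271.

3. Fabian, V. 1960. Stochastic approximation methods. Czechoslovak Math. J. 10:123-159.

4. Ge, R., S. M. Kakade, R. Kidambi, and P. Netrapalli. 2019. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. Advances in Neural Information Processing Systems 32. arXiv:1904.12838.

5. Gill, R. D., and B. Y. Levit. 1995. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli 1:59-79.

6. Johnson, M. A. 1969. On the Kiefer-Wolfowitz process and some of its modifications. Institute of Statistics Mimeo Series No. 644, University of North Carolina.

7. Kiefer, J., and J. Wolfowitz. 1952. Stochastic estimation of the maximum of a regression function. Ann. Math. Statist. 23:462-466.

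8. Kipnis, A., and J. C. Duchi. 2019. Mean estimation from one-bit measurements. arXiv:1901.03403.

9. Martin, R. D., and C. J. Masreliez. 1975. Robust estimation via stochastic approximation. IEEE Trans. Inform. Theory 21:263-271.

10. Pan, R., H. Ye, and T. Zhang. 2022. Eigencurve: optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. International Conference on Learning Representations. arXiv:2110.14109.

11. Polyak, B. T., and A. B. Juditsky. 1992. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim. 30:838-855.

12. Ruppert, D. 1988. Efficient estimations from a slowly convergent Robbins-Monro process. Technical Report 781, School of Operations Research and Industrial Engineering, Cornell University.

13. Springer, B. G. F. 1969. Numerical optimization in the presence of random variability. The single factor case. Biometrika 56:65-74.

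14. Stam, A. J. 1959. Some inequalities satisfied by the quantities of information of Fisher and Shannon. Information and Control 2:101-112.

15. Venter, J. H. 1967. An extension of the Robbins-Monro procedure. Ann. Math. Statist. 38:181-190.
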